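# Tightness of the Cut-Set Bound at Vanishing Source Power for Gaussian Relays with Singular Noise Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian channel in which $K$ relays reach the destination over orthogonal finite-rate links and the noise covariance is singular. A positive rate then survives as the source power tends to zero, and we ask when this rate meets the cut-set bound. For channels in general position with equal link rates, we give a necessary and sufficient condition. It holds at every link rate under half-duplex operation with optimized time division, and at all sufficiently large link rates under full-duplex operation. If the relay noises are all fully correlated, the bound is achieved. Otherwise, it is achieved if and only if certain effective gains are linearly independent over a field determined by the noise covariance. The converse applies to arbitrary block codes. Suppose the condition fails and the relay noises have one dimension unknown to the destination. Then the half-duplex loss, for a fixed link rate, fixed noise covariance and bounded gains, is of order exactly $1/\log(2\tau)$, where $\tau$ is the height of the smallest integer relation among the effective gains. In particular, we exhibit a three-relay channel whose half-duplex zero-power capacity, as a function of one gain, is continuous exactly at the irrationals.

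## I. Introduction

The basic upper and lower bounds for the relay channel are due to Cover and El Gamal [1]. Zhang, Jiang, Goldsmith and Cui [2] evaluated them when the noises at the relay and the destination are correlated, as happens under common interference. Zhou and Yu [3] later approximated the capacity of that channel within a constant gap.

One conclusion of [2] is unusual. With fully correlated noises and a relay-destination link stronger than the direct link, the best power allocation for Compress-and-Forward (CF) leaves the source an arbitrarily small power [2, Theorem 6]. For a digital relay link, Kim's theorem [4] shows that each relay bit is then worth one message bit, however weak the source is. The flash helping of [5] has the same feature. Guo, Draper and Yu [6] obtained this rate by scalar modulo quantization, also for several relays sharing the destination's noise. For two relays with a common noise and no direct link, they showed that the capacity tends to $\min\{R_1,R_2\}$ as the power vanishes. Scaling laws for that network were found earlier in [7].

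In each of these zero-power results the noise is one-dimensional and the limit equals the cut-set bound. This paper asks whether a vanishingly weak source can still achieve the cut-set bound when there are more relays and more interferers. Under a general-position assumption, the answer depends on an arithmetic property that we call *resonance*.

1. Non-resonant channels achieve the bound for all link rates.
2. Channels with fully correlated relay noises achieve it for all link rates, even if they are resonant.
3. All remaining channels miss it at equal link rates. This holds at every positive rate under half-duplex operation, and at every sufficiently large rate under full-duplex operation.

We also determine the order of the loss when one noise dimension is unknown to the destination.

The first item adapts interference alignment [8], [9] to modulo quantization. The main contributions are the other two, which settle the exceptional gains that alignment leaves open. The second combines pulse-position signaling across amplitude scales with linear hashing in the manner of Körner and Marton [10]. The third shows that the quantization cells of any nearly optimal relay code behave like a vector space over a specific field.

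Sensitivity to rational gains is known for the degrees of freedom of interference channels [11], where sumset inequalities have also given necessary conditions [12]. Subfields play a related role in the repair of Reed-Solomon codes [13], and nonlinear repair can outperform linear repair [14]. Our converse uses the argument of Tao's entropic Balog-Szemerédi-Gowers lemma [15] and sumset inequalities for differential entropy [16]. Its closest mathematical relative is [17], which proves a $1/\log$ law for sum-difference exponents with rational slopes, and whose calculus of dilates we borrow. That work concerns linear projections of discrete random variables. Here the relay maps are arbitrary, so the additive structure must first be extracted from the code.

Section II gives the model. Section III contains the bounds and the characterization, and Section IV quantifies the loss. Examples appear in Section V, and Section VI concludes. The two longer proofs are in the appendices.

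## II. Channel Model

The source sends $X$. The destination and the relays receive

$$Y_0=h_0X+Z_0,\qquad Y_k=h_kX+Z_k,\quad k=1,\dots,K.$$

Each $Y_k$ with $k\ge1$ is a real scalar. The observation $Y_0$ is a vector, which is empty if there is no direct link. The noises are zero-mean, jointly Gaussian, independent of the message, and i.i.d. over time. The covariance of $Z_0$ is nonsingular, and each relay noise has positive variance.

Let $q$ be the rank of the conditional covariance of $(Z_1,\dots,Z_K)$ given $Z_0$. We assume $q<K$ and put $m=K-q$. Throughout the paper, the channel is in **general position**:

- **(A1)** For every set $T$ of $q$ relays, $(Z_0,Z_T)$ has a nonsingular covariance.
- **(A2)** For every set $T$ of $q+1$ relays, $X$ is a linear function of $(Y_0,Y_T)$.

The relay noises are *fully correlated* if every pair among $Z_1,\dots,Z_K$ has correlation coefficient $\pm1$.

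A code of length $N$ has codewords of energy at most $NP$. The source transmits for $n$ symbols. Relay $k$ maps its $n$ observations to an index $J_k$ with at most $2^{B_k}$ values, and sends it over a noiseless link of rate $R_k>0$. The destination decodes a uniform message from $Y_0$ and $J=(J_1,\dots,J_K)$. Logarithms are to base 2, and $\Gamma(x)=\frac12\log(1+x)$.

### A. Full-Duplex Mode

The relays listen throughout, so $n=N$ and $B_k=NR_k$. The capacity under vanishing average error probability is $C_{\rm full}(P)$.

### B. Half-Duplex Mode

The relays listen for a fraction $\alpha=n/N$ of the block, and then forward while the source is silent. Thus $B_k=(N-n)R_k$. The choice of $n$ is part of the code, and the capacity is $C_{\rm half}(P)$.

Clearly $C_{\rm half}(P)\le C_{\rm full}(P)$. The limits as $P\downarrow0$ are the *zero-power capacities* $C^0_{\rm half}$ and $C^0_{\rm full}$.

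### C. Resonance

By (A1), there are unique coefficients such that

$$Y_k=\mu_kX+\sum_{i=1}^q\lambda_{ki}Y_i+\beta_k^{\mathsf T}Y_0,\qquad k>q. \tag{1}$$

All $\lambda_{ki}$ are nonzero by (A1), and all $\mu_k$ are nonzero by (A2). If $q\ge1$, we rescale the relay observations so that

$$\lambda_{k1}=\lambda_{q+1,i}=1\qquad\text{for all }k>q,\ i\le q. \tag{2}$$

This scaling is unique up to a common factor. Let $\mathbb F$ be the subfield of $\mathbb R$ generated by the resulting $\lambda_{ki}$.

The channel is **resonant** if $q\ge1$ and the effective gains $\mu_{q+1},\dots,\mu_K$ are linearly dependent over $\mathbb F$. For $q\ge1$, equation (1) shows that this is equivalent to

$$\sum_{k=1}^K e_kY_k\ \text{ is a linear function of }Y_0\text{ for some nonzero }e\in\mathbb F^K. \tag{3}$$

*Remark 1.* Resonance does not depend on the order of the relays. By Cramer's rule, the coefficients $\lambda_{ki}$ for another order lie in $\mathbb F$, and so do scale factors that restore (2). The new field is therefore contained in $\mathbb F$, and by symmetry equals it. Condition (3) is unaffected by scale factors from $\mathbb F$.

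## III. Capacity Upper Bounds and Achievable Rates

Let $C^+$ be the sum of the $m$ smallest link rates. We write $\{x\}$ for the fractional part of $x$, and $\|x\|$ for its distance to the nearest integer.

### A. Max-Flow Min-Cut Upper Bound

**Proposition 1 (Cut-set bound).** *There is a constant $\gamma$, depending only on the gains and the noise covariance, such that $C_{\rm full}(P)\le C^++\Gamma(\gamma P)$.*

*Proof.* For $|T|=q$, the channel from $X$ to $(Y_0,Y_T)$ has a finite signal-to-noise ratio per unit power, by (A1). Let $\gamma$ be the largest of these ratios. Every code in either mode satisfies

$$I(X;Y_0,J)\le I(X;Y_0,Y_T)+\sum_{k\notin T}B_k\le N\Gamma(\gamma P)+\sum_{k\notin T}B_k. \tag{4}$$

Take $T$ to be the $q$ fastest relays and apply Fano's inequality. ∎

By (A2), a cut with more than $q$ relays on the destination side has infinite value. Hence $C^+$ is exactly the limit of the cut-set bound as $P\downarrow0$.

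### B. Modulo-and-Forward

We use Kronecker's theorem in the following form. For $v\in\mathbb R^l$, the closure of $\{xv \bmod 1:x\in\mathbb R\}$ consists of the points $u$ of the torus such that $z\cdot u\in\mathbb Z$ for every integer vector $z$ with $z\cdot v=0$.

**Proposition 2 (Achievable rate without resonance).** *If the channel is not resonant, then $C_{\rm half}(P)\ge C^+$ for every $P>0$.*

*Proof.* Order the relays so that $R_1\ge\dots\ge R_K$, and take $n=1$. If $q=0$, put $\mathbb F=\mathbb Q$ and rescale the observations so that the $\mu_k$ are linearly independent over $\mathbb Q$.

Let $\Lambda_t\subset\mathbb F$ be the additive group generated by the monomials of degree at most $t$ in the $\lambda_{ki}$, including the monomial 1. It is free, and its rank grows at most polynomially in $t$. Given $\epsilon>0$, we can therefore fix $t$ so that $\Lambda_t$ and $\Lambda_{t+1}$ have bases $\xi_1,\dots,\xi_d$ and $\zeta_1,\dots,\zeta_{d'}$ with $d\le d'\le(1+\epsilon)d$.

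Put $L_k=\lfloor2^{B_k/d'}\rfloor$, and let $A>0$ be a scale chosen below. Relay $i\le q$ sends $\lfloor L_i\{A\zeta_lY_i\}\rfloor$ for all $l$. Relay $k>q$ sends $\lfloor L_k\{A\xi_jY_k\}\rfloor$ for all $j$.

Each $\lambda_{ki}\xi_j$ is an integer combination of the $\zeta_l$, and $L_i\ge L_k$. By (1), the destination can thus compute each $A\mu_k\xi_jX$ modulo 1 within $E/L_k$. The constant $E\ge1$ does not depend on $N$ or $A$.

The $md$ numbers $\mu_k\xi_j$ are linearly independent over $\mathbb Q$, so the points $(\mu_k\xi_jx)_{k,j}$ are dense in the torus. Take as messages the points of the grid with $M_k=\max\{1,\lfloor L_k/(4E)\rfloor\}$ equally spaced values in coordinate $(k,j)$. For each message, choose an $x$ that approximates coordinate $(k,j)$ with error less than $E/L_k$ for all $k,j$, and send $X=x/A$.

A large $A$ meets the power constraint, and rounding recovers the message without error. The number of message bits is at least $(1+\epsilon)^{-1}\sum_{k>q}B_k-O(1)$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

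### C. Pulse-Position Hash-and-Forward

In a resonant channel, the residues computed above are dependent and no longer fill the torus. When the relay noises are fully correlated, a different scheme avoids this loss.

**Proposition 3 (Achievable rate with fully correlated relay noises).** *If the relay noises are fully correlated, then $C_{\rm half}(P)\ge C^+$ for every $P>0$.*

*Proof.* Here $q\le1$, and Proposition 2 covers $q=0$. Let $q=1$. Rescale so that $Y_k=h_kX+Z$ for all relays. The $h_k$ are distinct by (A1) and (A2). Let $R_1$ be the largest rate, take $n=1$, and put

$$b_k=\lfloor B_k\rfloor,\qquad M=\big\lceil 2^{b_2+\dots+b_K}/N\big\rceil,\qquad \eta=1/(NM).$$

Fix $t>0$ and an integer $L$, independent of $N$, such that $1/L<t|h_j-h_k|\le1/2$ for all $j\ne k$.

*Source.* Message $w\in\{1,\dots,M\}$ is sent as $x_w=t/\xi_w$. We choose the frequencies $\xi_w\ge\max\{1,t/\sqrt P\}$ so that

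$$\|\xi_vh_kx_w\|<\eta\qquad\text{for all }k\text{ and all }v\ne w. \tag{5}$$

This is done recursively. By simultaneous Dirichlet approximation, there are arbitrarily large $\xi_v$ that satisfy (5) for all $w<v$. If $\xi_v$ is large enough, then also $|\xi_wh_kx_v|<\eta$ for all $w<v$.

Define the digits $\phi_v(y)=\lfloor L\{\xi_vy\}\rfloor$. Call $Z$ *good* if no $\xi_vZ$ is within $\eta$ of a multiple of $1/L$. The density of $\{\xi Z\}$ is bounded uniformly over $\xi\ge1$, so $Z$ is good with probability $1-O(1/N)$.

Suppose that $w$ is sent and $Z$ is good. For $v\ne w$, all relays see the same digit $\phi_v(Y_k)=\phi_v(Z)$, by (5). The digits $l_k=\phi_w(Y_k)$ are pairwise distinct, by the choice of $t$ and $L$.

*Relays.* Draw independent uniform binary vectors $u_{v,l}$ of length $b_1$. Relay $k$ sends the first $b_k$ bits of

$$\bigoplus_{v=1}^M u_{v,\phi_v(Y_k)}.$$

*Destination.* For each $k\ge2$, add $J_k$ to the first $b_k$ bits of $J_1$, modulo 2. All terms with $v\ne w$ cancel, leaving the first $b_k$ bits of $u_{w,l_k}\oplus u_{w,l_1}$. The destination looks for a message $w'$ and pairwise distinct digits $l'_1,\dots,l'_K$ that reproduce these $K-1$ strings.

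The true message passes this test. For $w'\ne w$ and fixed distinct digits, the vectors $u_{w',l'_k}\oplus u_{w',l'_1}$, $k\ge2$, are independent and uniform. They are also independent of the observed strings. A wrong message therefore passes with probability at most

$$(M-1)L^K2^{-(b_2+\dots+b_K)}\le L^K/N.$$

Some fixed choice of the $u_{v,l}$ thus has error probability $O(1/N)$. The rate tends to $R_2+\dots+R_K=C^+$. ∎

*Remark 2.* The scheme needs a nonlinear function of the noise to cancel between relays. This is why it requires the same noise at every relay.

### D. Upper Bound for Resonant Channels

**Proposition 4 (Resonance costs a fixed fraction of a link).** *Let the channel be resonant, with relay noises that are not fully correlated. There are constants $c\in(0,1]$ and $\kappa\ge1$, depending only on the gains and the noise covariance, with the following property. For every $n$, every finitely supported input $X\in\mathbb R^n$ of mean energy at most $nS$, and all relay maps with at most $2^B$ values each,*

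$$I(X;Y_0,J)\le(m-c)B+2\kappa n\log(2+S). \tag{6}$$

*For a fixed noise covariance, $\kappa$ is bounded on bounded sets of gains.*

The proof is in Appendix A, and runs as follows. If the rate is close to $mB$, the noise can be resampled without changing any index, and the resulting displacement is almost independent of the channel state. From it we build a random vector $U$ that is close, in the sense of entropic sumset estimates, to the cells of every relay and to each dilate $\lambda_{ki}U$. The dilation factors with this property form a field, which therefore contains $\mathbb F$. Relation (3) then makes one index almost redundant, which is incompatible with a rate close to $mB$.

### E. Capacity-Achieving Cases

**Theorem 1 (Characterization of tightness).** *Assume (A1) and (A2).*

*(a) If the channel is not resonant, or the relay noises are fully correlated, then for all link rates and all $P>0$,*

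$$C^+\le C_{\rm half}(P)\le C_{\rm full}(P)\le C^++\Gamma(\gamma P).$$

*In particular, $C^0_{\rm half}=C^0_{\rm full}=C^+$.*

*(b) Otherwise, let all link rates equal $R_0$, so that $C^+=mR_0$. With $c$ and $\kappa$ as in Proposition 4,*

$$C^0_{\rm half}\le C^+-\frac{c\,mR_0^2}{mR_0+2\kappa},\qquad C_{\rm full}(P)\le C^+-cR_0+2\kappa\log(2+P). \tag{7}$$

*Hence, at equal link rates, the condition in (a) is necessary and sufficient for $C^0_{\rm half}=C^+$ at every $R_0>0$, and for $C^0_{\rm full}=C^+$ at every sufficiently large $R_0$.*

*Proof.* Part (a) follows from Propositions 1–3. The full-duplex bound in (7) follows from (6) and Fano's inequality.

For a half-duplex code, apply (6) with $S=P/\alpha$. By concavity, $\alpha\log(2+P/\alpha)\le\alpha+\log(1+P)$. Together with (4), this gives

$$\begin{aligned}
\tfrac1NI(X;Y_0,J)&\le(m-c)R_0+2\kappa\alpha+2\kappa\log(1+P),\\
\tfrac1NI(X;Y_0,J)&\le mR_0(1-\alpha)+\Gamma(\gamma P).
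\end{aligned}$$

Average these with weights proportional to $mR_0$ and $2\kappa$, so that $\alpha$ cancels. Then apply Fano's inequality and let $P\downarrow0$. ∎

*Remark 3.* The singular channel is the limit of nonsingular ones. Add independent noise of variance $\epsilon$ at every receiver. This cannot increase capacity, since private randomness does not help under average error. Conversely, fix a code for the singular channel. Each receiver's observation has a density, so the indices and the decision are unchanged with probability tending to one as $\epsilon\to0$. Concatenation with an outer code then shows that, at each $P>0$, the capacity converges to that of the singular channel.

## IV. One Unknown Noise Dimension

Let $q=1$. Then $\mathbb F=\mathbb Q$, and (1) reads $Y_k-Y_1=\mu_kX+\beta_k^{\mathsf T}Y_0$.

### A. Relation to the Alternative Relay Model

Suppose that $Y_0$ is a scalar and all noises have unit variance. Then $Z_k=\rho_kZ_0\pm\sqrt{1-\rho_k^2}\,W$, with one standard Gaussian $W$ common to all relays. With the corresponding signs, put

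$$a_k=\pm\frac{h_k-\rho_kh_0}{\sqrt{1-\rho_k^2}}.$$

The square $a_k^2$ is the effective source-relay gain $\gamma'_{21}$ of the alternative relay model in [2, Section III-E]. Up to a common factor, $\mu_k=a_k-a_1$. The channel is therefore resonant exactly when these differences are rationally dependent. For three relays, this means that $(a_3-a_1)/(a_2-a_1)$ is rational.

### B. Order of the Loss

For a resonant channel, define the *height* $\tau$ as the least value of $\max_k|z_k|$ over nonzero integer vectors with $\sum_{k\ge2}z_k\mu_k=0$.

**Theorem 2 (Logarithmic law).** *Assume (A1), (A2) and $q=1$. Let the channel be resonant with height $\tau$, let the relay noises not be fully correlated, and let all link rates equal $R_0$. There is a constant $c_K>0$, depending only on $K$, such that*

$$\frac{R_0}{R_0+\kappa}\cdot\frac{c_K}{\log(2\tau)}\ \le\ \frac{C^+-C^0_{\rm half}}{R_0}\ \le\ \frac{m\log(8K)}{\log(2\tau)}.$$

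*For every fixed $P>0$, all limit points of $(C^+-C_{\rm full}(P))/R_0$ as $R_0\to\infty$ lie between $c_K/\log(2\tau)$ and $m\log(8K)/\log(2\tau)$.*

The proof is in Appendix B.

## V. Examples

In this section the $W_i$ are independent standard Gaussians, and all links have rate $R_0$.

### A. Three Relays

For $t\notin\{0,1\}$, let

$$Y_0=W_0,\qquad Y_1=W_1,\qquad Y_2=X+W_1+\theta W_0,\qquad Y_3=tX+W_1.$$

Here $q=1$, $(\mu_2,\mu_3)=(1,t)$, and $C^+=2R_0$.

If $\theta=0$, then $C^0_{\rm half}=2R_0$ for every $t$. If $\theta\ne0$, this equality holds exactly for irrational $t$. At $t=a/b$ in lowest terms, the loss is of order $1/\log(|a|+|b|)$, uniformly over bounded $t$ for fixed $\theta$ and $R_0$. Thus $C^0_{\rm half}$ is continuous at each irrational $t$ and discontinuous at each rational $t$.

For rational $t$, an arbitrarily weak interference $\theta W_0$ lowers the zero-power capacity, although the destination knows it exactly. The gains $a_k$ do not depend on $\theta$, so the alternative relay model does not determine the capacity of a multi-relay channel.

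### B. Four Relays without a Direct Link

For $t\notin\{0,1,\sqrt2\}$, let

$$Y_1=W_1,\qquad Y_2=W_2,\qquad Y_3=X+W_1+W_2,\qquad Y_4=tX+W_1+\sqrt2\,W_2.$$

Now $q=2$ and $\mathbb F=\mathbb Q(\sqrt2)$. We have $C^0_{\rm half}=2R_0$ for $t=\sqrt3$, but $C^0_{\rm half}<2R_0$ for $t=1+\sqrt2$. Irrationality alone is therefore not the right condition.

## VI. Conclusion

For channels in general position with equal link rates, we have determined when a source of vanishing power achieves the cut-set bound. Resonance is the only obstruction, and it can be overcome exactly when the relay noises are fully correlated. Under full-duplex operation, necessity was proved only for large link rates, and we do not know whether it holds for small ones. In the non-tight cases the exact capacity remains open, although Theorem 2 gives the order of the loss for $q=1$.

## Appendix A: Proof of Proposition 4

All signals are now blocks of length $n$. Every differential entropy below is finite: second moments bound it from above, and further conditioning reduces its lower bound to one of those displayed. We start with two standard sumset inequalities (see [15]–[17]).

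**Lemma 1.** *Let all vectors have finite second moments.*

*(i) If $V,V',W$ are independent with finite entropies, then*
$$h(V\pm V')+h(W)\le h(V+W)+h(V'+W).$$

*(ii) Let $U,U^*$ be i.i.d. with finite entropy and independent of $(V,V')$. The vectors $V,V'$ may be dependent. With $\nu(V)=h(V+U)-h(U)$,*
$$\nu(V+V')\le\nu(V)+\nu(V')+\nu(U^*).$$

*Proof.* For the plus sign in (i), combine $h(V+V')\le h(V+V'+W)$ with $I(V;V+V'+W)\le I(V;V+W)$. For the minus sign,

$$h(V-V')+h(W)\le h(V-V',V'+W)=h(V+W,V'+W)\le h(V+W)+h(V'+W).$$

For (ii), data processing gives

$$h(V+V'+U+U^*)-h(U+U^*)\le I(V,V';V+U,V'+U^*)\le\nu(V)+\nu(V').$$

Finally, $h(V+V'+U)\le h(V+V'+U+U^*)$. ∎

### Step 1: Consequences of a high rate

For each $i\le q$, the noises $Z_i$ and $Z_{q+1}$ may be assumed not fully correlated. For $q\ge2$ this follows from (A1). For $q=1$ it follows from the hypothesis after reordering relays $2,\dots,K$.

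Put $\sigma=\kappa n\log(2+S)$. We choose $\kappa\ge1$ so that $n\,|\log|\lambda_{ki}||\le\sigma$ for the coefficients in (1), and

$$\begin{aligned}
&I(X;Y_0,Y_T)\le\sigma &&(|T|=q),\\
&-\sigma\le h(Y_k|X,Y_0,Y_T)\le h(Y_k)\le\sigma &&(|T|=q-1,\ k\notin T),\\
&I(Y_i;Y_{q+1})\le\sigma &&(i\le q).
\end{aligned} \tag{8}$$

This is possible by (A1) and the Gaussian maximum-entropy bound. The last line uses $I(Y_i;Y_{q+1})\le h(Y_i)-h(Z_i|Z_{q+1})$. For a fixed covariance, one $\kappa$ serves any bounded set of gains.

Define

$$\Delta=mB-I(X;Y_0,J)+2\sigma.$$

For $|T|=q$, the chain rule and (8) give

$$\big[mB-H(J|Y_0,J_T)\big]+H(J|X,Y_0,J_T)\le\Delta-\sigma.$$

Both terms on the left are nonnegative, so $\Delta\ge\sigma\ge n$. Write $J_{-k}$ for all indices other than $J_k$. For $k\notin T$ we have $H(J|Y_0,J_T)\le(m-1)B+H(J_k|Y_0,J_{-k})$. Hence, for every $q$-set $T$ and every $k$,

$$H(J|X,Y_0,J_T)\le\Delta,\qquad H(J_k|Y_0,J_{-k})\ge B-\Delta. \tag{9}$$

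It follows that

$$h(Y_k|J_k)=h(Y_k)-H(J_k)\le-B+2\Delta. \tag{10}$$

For $|T|=q-1$ and $k\notin T$, (9) gives $H(J|X,Y_0,Y_T)\le B+\Delta$. Therefore

$$h(Y_k|X,Y_0,Y_T,J)\ge-B-2\Delta. \tag{11}$$

Our goal is to show that $B\le\Delta/c$, which is (6). Constants in $O(\cdot)$ below depend only on $K$.

### Step 2: Displacements that preserve the indices

The state $\omega=(X,Y_0,Y_1,\dots,Y_q)$ determines all observations and indices. For each $i\le q$, let $\tilde Y_i$ be a conditionally independent copy of $Y_i$, given $J$ and all components of $\omega$ other than $Y_i$. Draw these $q$ copies independently given $\omega$. Put $D_i=\tilde Y_i-Y_i$ and $D=(D_1,\dots,D_q)$.

Replacing $Y_i$ by $\tilde Y_i$ preserves the joint law of $(\omega,J)$. For $k\le q$, set $\lambda_{ki}=1$ if $k=i$ and $\lambda_{ki}=0$ otherwise. Then (1) gives, for all $k$,

$$(Y_k+\lambda_{ki}D_i,\ J_k)\ \text{ has the same law as }\ (Y_k,J_k). \tag{12}$$

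By (11),

$$h(D_i|\omega)\ge-B-2\Delta. \tag{13}$$

For $k\in\{i,q+1\}$ we have $\lambda_{ki}=1$, so (12) and (10) give

$$h(D_i|Y_k)\le h(Y_k+D_i|J_k)\le-B+2\Delta.$$

Thus $I(D_i;\omega|Y_k)\le4\Delta$ for both values of $k$. The last line of (8) now yields

$$I(D_i;Y_i)\le I(Y_{q+1};Y_i)+I(D_i;Y_i|Y_{q+1})\le5\Delta.$$

This is the only step that fails for fully correlated relay noises. It follows that $I(D_i;\omega)\le9\Delta$. Since the $D_i$ are independent given $\omega$,

$$h(D_i)\le-B+7\Delta,\qquad I(D;\omega)\le9q\Delta. \tag{14}$$

### Step 3: Conditionally independent displacements

Extend $(\omega,D)$ to a Markov chain

$$\omega\ -\ D\ -\ \omega'\ -\ (U_1,\dots,U_q),$$

in which both $(\omega',D)$ and $(\omega',(U_1,\dots,U_q))$ have the law of $(\omega,D)$. Given $\omega'$, the variables $\omega,U_1,\dots,U_q$ are independent. Moreover,

$$I(\omega;\omega')\le9q\Delta. \tag{15}$$

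We claim that whenever $\lambda_{ki}\ne0$,

$$h(Y_k+\lambda_{ki}U_i\,|\,J_k,\omega')\le-B+O(\Delta). \tag{16}$$

Let primes denote quantities computed from $\omega'$. Write $y=Y_k$, $y'=Y'_k$, $d=\lambda_{ki}D_i$, $u=\lambda_{ki}U_i$, $s=y+u$ and $G=(J_k,J'_k)$. Note that

$$s=(y+d)-(y'+d)+(y'+u).$$

The inequality $I(y;\,y+d,\,y'+d\mid s,G)\ge0$, after linear changes of variables with determinant $\pm1$, reads

$$h(s|G)+h(y,d,y',u|G)\le h(y,u|G)+h(y+d,\,y'+d,\,y'+u\,|G). \tag{17}$$

By (10) and (12), each of $y$, $y+d$, $y'+d$ and $y'+u$ has entropy at most $-B+2\Delta$ given $G$. By (14), $h(u)\le-B+8\Delta$. So the right side of (17) is at most $-5B+16\Delta$.

On the other hand, $H(G)\le2B$. The Markov chain, together with (8), (13) and (14), gives

$$\begin{aligned}
h(y,d,y',u|G)&\ge h(y)+h(d|\omega)+h(y'|D)+h(u|\omega')-2B\\
&\ge-4B-(8+9q)\Delta.
\end{aligned}$$

Thus $h(s|G)\le-B+(24+9q)\Delta$. Since $J'_k$ is a function of $\omega'$, (16) follows.

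### Step 4: The admissible dilations form a field

Let $\mathsf V_k$ be the conditional law of $Y_k$ given $(J_k,\omega')$, and let $\mathsf U_i$ be the conditional law of $U_i$ given $\omega'$. For such random laws and their nonzero dilates, define

$$\delta(\mathsf V,\mathsf W)=\mathbb E\big[h(\mathsf V+\mathsf W)-h(\mathsf W)\big].$$

Here the sum means convolution, and the expectation is over $(J,\omega')$. This quantity is nonnegative and invariant under a common dilation. Lemma 1(i) gives

$$\delta(\pm\mathsf V,\mathsf W')\le\delta(\mathsf V,\mathsf W)+\delta(\mathsf W,\mathsf W'). \tag{18}$$

Write $\mathsf V\sim\mathsf W$ if both $\delta(\mathsf V,\mathsf W)$ and $\delta(\mathsf W,\mathsf V)$ are $O(\Delta)$.

Let $\lambda_{ki}\ne0$. By (13), $\mathbb Eh(\lambda_{ki}\mathsf U_i)\ge-B-O(\Delta)$. By (8) and (15),

$$\mathbb Eh(\mathsf V_k)\ge h(Y_k)-B-I(\omega;\omega')\ge-B-O(\Delta).$$

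So (16) shows that $\mathsf V_k\sim\lambda_{ki}\mathsf U_i$.

Put $\mathsf U=\mathsf U_1$. The normalization (2) gives $\mathsf U_i\sim\mathsf V_{q+1}\sim\mathsf U$ for all $i$, and $\mathsf V_k\sim\mathsf U$ for $k>q$. For $k\le q$ we have $\mathsf V_k\sim\mathsf U_k$. Finally, $\lambda_{ki}\mathsf U\sim\lambda_{ki}\mathsf U_i\sim\mathsf V_k$. A bounded number of applications of (18) now yields

$$\mathsf V_k\sim\mathsf U\quad\text{for all }k,\qquad \lambda_{ki}\mathsf U\sim\mathsf U\quad\text{whenever }\lambda_{ki}\ne0. \tag{19}$$

Define $g(a)=\delta(a\mathsf U,\mathsf U)$ for $a\ne0$, and $g(0)=0$. As in [17, Proposition 2.1],

$$\begin{aligned}
g(\pm ab)&\le g(a)+g(b),\\
g(a+b)&\le g(a)+g(b)+g(1),\\
g(1/a)&=g(a)-n\log|a|\qquad(a\ne0).
\end{aligned} \tag{20}$$

These follow from (18), Lemma 1(ii) and scaling, respectively. By (19), $g(1)$ and all $g(\lambda_{ki})$ are $O(\Delta)$. Since $n\le\Delta$, every $a\in\mathbb F$ satisfies

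$$g(a)\le A_a\Delta, \tag{21}$$

where $A_a$ does not depend on $n$, $B$, $S$ or the code.

### Step 5: One index is redundant

By (3), there are a relay $k$ and coefficients $e_j\in\mathbb F$ such that $Y_k-\sum_{j\ne k}e_jY_j$ is a function of $Y_0$. Given $(J_{-k},\omega')$, the vector $U_1$ is independent of $\omega$ and has law $\mathsf U$. Applying Lemma 1(ii) repeatedly under this conditioning gives

$$\begin{aligned}
h(Y_k|Y_0,J_{-k},\omega')&\le h\Big(\sum_{j\ne k}e_jY_j+U_1\,\Big|\,J_{-k},\omega'\Big)\\
&\le h(U_1|\omega')+Kg(1)+\sum_{j\ne k}\big[h(e_jY_j+U_1|J_j,\omega')-h(U_1|\omega')\big].
\end{aligned}$$

In the $j$th bracket we have dropped the conditioning on the other indices. This bracket is zero if $e_j=0$. Otherwise it equals $\delta(e_j\mathsf V_j,\mathsf U)$, which is at most $\delta(\mathsf V_j,\mathsf U)+g(e_j)$ by (18). Using (14) and (19),

$$h(Y_k|Y_0,J_{-k},\omega')\le-B+O(\Delta)+\sum_{j\ne k}g(e_j).$$

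In the other direction, (9) and (11) give

$$h(Y_k|Y_0,J_{-k})=h(Y_k|Y_0,J)+H(J_k|Y_0,J_{-k})\ge-3\Delta.$$

By (15), conditioning also on $\omega'$ lowers this entropy by at most $9q\Delta$. Therefore

$$B\le O(\Delta)+\sum_{j\ne k}g(e_j). \tag{22}$$

By (21), $B\le\Delta/c$ for some $c\in(0,1]$ that depends only on the channel. This proves (6). ∎

## Appendix B: Proof of Theorem 2

*Converse.* By (20), $g(2)\le3g(1)$. Hence both $g(2a)$ and $g(2a+1)$ are at most $g(a)+5g(1)$. Induction gives $g(a)\le(1+5\log a)\,g(1)$ for positive integers $a$. For positive integers $a,b$, (20) also gives $g(\pm a/b)\le g(a)+g(b)$.

A relation of height $\tau$ says that $\sum_{k\ge2}z_k(Y_k-Y_1)$ is a function of $Y_0$. The $e_j$ in (22) can thus be taken rational, with numerators and denominators at most $K\tau$ in absolute value. So $B\le O(\Delta\log(2\tau))$, and (6) holds with $c=c_K/\log(2\tau)$. Resonance forces $m\ge2$, and both lower bounds on the loss now follow from (7).

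*Achievability.* We may assume $\tau\ge4K$, since otherwise the claimed bound is trivial. Let $\mathcal G$ be the closure of $\{(\mu_2x,\dots,\mu_Kx):x\in\mathbb R\}$ in the $m$-dimensional torus. We first show that every point $v$ of the torus is within less than $\sqrt m/\tau$ of some point of $\mathcal G$ in each coordinate.

By Kronecker's theorem and the definition of $\tau$, no nonzero frequency vector with all entries smaller than $\tau$ in absolute value annihilates $\mathcal G$. Hence a trigonometric polynomial of degree less than $\tau$ in each variable has the same mean over the coset $\mathcal G-v$ as over the whole torus.

Let $F$ be the Fejér-Korovkin kernel, that is, the multiple of

$$\Big|\sum_{j=1}^{\tau-1}\sin(\pi j/\tau)\,e^{2\pi\mathrm iju}\Big|^2$$

with integral 1 over $[0,1]$. Its degree is $\tau-2$. The identity $\sin((j-1)x)+\sin((j+1)x)=2\cos x\sin(jx)$ gives $\int_0^1F(u)\cos(2\pi u)\,du=\cos(\pi/\tau)$. Equivalently,

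$$\int_0^1F(u)\sin^2(\pi u)\,du=\sin^2\frac{\pi}{2\tau}.$$

So the mean of $\sum_k\sin^2(\pi u_k)$ over $\mathcal G-v$, with weight $\prod_kF(u_k)$, equals $m\sin^2(\pi/(2\tau))$. Since $|\sin\pi u|\ge2\|u\|$, some point of the coset has

$$\|u_k\|\le\frac{\pi\sqrt m}{4\tau}<\frac{\sqrt m}{\tau}\qquad\text{for all }k.$$

Now take $n=1$ and $d=\lfloor(N-1)R_0/\log\tau\rfloor$. Choose $\xi_1,\dots,\xi_d$ linearly independent over the countable field $\mathbb Q(\mu_2,\dots,\mu_K)$. By Kronecker's theorem, the points $(\xi_j\mu_kx)_{j,k}$ are dense in $\mathcal G^d$.

Relay $k$ sends $\lfloor\tau\{A\xi_jY_k\}\rfloor$ for $j=1,\dots,d$. The destination then learns each $A\xi_j\mu_kX$ modulo 1 within $1/\tau$.

Take as messages the points of the grid with $L=\lfloor\tau/(2K)\rfloor\ge\tau/(4K)$ equally spaced values in each of the $md$ coordinates. Approximate each message within $\sqrt m/\tau$ by some $x$, and send $X=x/A$, with $A$ large enough to meet the power constraint. The total error in each coordinate is less than $(1+\sqrt m)/\tau\le1/(2L)$, so decoding is exact. For every $P>0$, we obtain

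$$C_{\rm full}(P)\ge C_{\rm half}(P)\ge mR_0\Big(1-\frac{\log(4K)}{\log\tau}\Big)\ge mR_0\Big(1-\frac{\log(8K)}{\log(2\tau)}\Big).\qquad∎$$

## References

[1] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[2] L. Zhang, J. Jiang, A. J. Goldsmith, and S. Cui, "Study of Gaussian relay channels with correlated noises," arXiv:1002.3192, 2010.

[3] L. Zhou and W. Yu, "Capacity of the Gaussian relay channel with correlated noises to within a constant gap," arXiv:1110.4999, 2011.

[4] Y.-H. Kim, "Capacity of a class of deterministic relay channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] S. I. Bross, A. Lapidoth, and G. Marti, "Decoder-assisted communications over additive noise channels," *IEEE Trans. Commun.*, vol. 68, 2020.

[6] Y. Guo, S. C. Draper, and W. Yu, "Modulo quantization coding for primitive relay and diamond channels with correlated noises," arXiv:2606.22313, 2026.

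[7] A. Sanderovich, M. Peleg, and S. Shamai, "Scaling laws and techniques in decentralized processing of interfered Gaussian channels," arXiv:0801.4129, 2008.

[8] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[11] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] R. Gül, H. Bölcskei, and S. Shamai, "Necessary conditions for $K/2$ degrees of freedom," arXiv:1805.03100, 2018.

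[13] I. Tamo, M. Ye, and A. Barg, "Optimal repair of Reed-Solomon codes: Achieving the cut-set bound," in *Proc. IEEE FOCS*, 2017.

[14] R. Con and I. Tamo, "Nonlinear repair of Reed-Solomon codes," arXiv:2104.01652, 2021.

[15] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[16] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," arXiv:2511.15135, 2025.
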